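# THE NUMBER OF RANDOMIZATIONS IN COMMUNICATING MARKOV DECISION MODELS WITH MANY DISCOUNT FACTORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite communicating Markov decision process is evaluated with a finite or infinite set $B\subset(0,1)$ of discount factors. A target is an arbitrary policy mixed, with a fixed weight $\epsilon>0$, with the policy that chooses actions uniformly. We ask how many randomizations a Markov policy needs to reproduce the performance of a target exactly, for all reward functions and all factors in $B$.

Let $r(B,s)$ be the least number of factors whose deletion leaves a product of at least $e^{-s}$. We prove that, if some state has two actions, the worst-case number of randomizations lies between $r(B,\log 2)$ and $C\,r(B,c\epsilon^3)$. Here $c$ depends only on the transition law, and $C$ only on the transition law and $\epsilon$. The randomizations can be confined to the first $C\,r(B,c\epsilon^3)^2$ epochs, and the exponent 2 cannot be lowered in general.

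In particular, no randomization is needed when the product of the factors is close enough to 1, however many criteria there are. Finitely many randomizations suffice if and only if $\sum_{\beta\in B}(1-\beta)<\infty$.

AMS subject classification: Primary: 90C40.

Key words: Markov decision processes, several discount factors, constraints, nonrandomized policies, Blaschke products.

## 1. Introduction.

This paper concerns Markov Decision Processes (MDPs) with finite state and action sets, whose criteria are linear combinations of discounted rewards with different discount factors. Constraints may force a controller to randomize. Feinberg and Shwartz (1995) measured the amount of randomization by the *order* of a Markov policy: the total number of actions it uses beyond one per state and epoch. They proved that order $M$ suffices for optimality under $M$ constraints, and that order $M+1$ suffices to reproduce any attainable vector of $M+1$ criteria.

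To reproduce all criteria built from $K$ discount factors, their theorem uses order $DK$, where $D$ is the number of state-action pairs minus the number of states. We show that, in communicating models and away from the boundary of the performance set, a different quantity governs the order. For a set $B\subset(0,1)$ and $s>0$, put

$$h(B)=\sum_{\beta\in B}\log\frac1\beta,\qquad r(B,s)=\min\{|B'|:\ B'\subseteq B \text{ finite},\ h(B\setminus B')\le s\},\tag{1.1}$$

with $\min\emptyset=\infty$. Thus $h$ is the total discount rate, and $r$ counts the most impatient factors that must be deleted to bring this rate down to $s$.

Call a policy *$\epsilon$-mixed* if with probability $\epsilon$ it chooses all actions uniformly, and otherwise follows an arbitrary policy. Call two policies *$B$-equivalent* if, from the given initial state, they earn the same discounted reward for every reward function and every $\beta\in B$. For a communicating model with $D\ge1$ and a fixed $\epsilon\in(0,1)$ we prove the following, with constants independent of $B$.

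(i) Every $\epsilon$-mixed policy is $B$-equivalent to a Markov policy of order at most $Cr$, where $r=r(B,c\epsilon^3)$. This policy does not randomize from epoch $Cr^2$ on.

(ii) If $r(B,\log2)>j$, then some $\epsilon$-mixed policy has no $B$-equivalent Markov policy of order at most $Dj$. The quadratic bound on the last randomization epoch is sharp already for one state and two actions.

(iii) An $\epsilon$-mixed policy has a $B$-equivalent Markov policy of finite order if and only if $h(B)<\infty$.

The thresholds $c\epsilon^3$ and $\log 2$ differ, and we do not determine the best one. Neither communication nor $\epsilon>0$ can be dropped from (i); see Examples 7.4 and 7.5.

Weighted discounted criteria were studied by Feinberg and Shwartz (1994, 1995), and their algorithmic aspects by Chatterjee, Forejt and Wojtczak (2013) and Bahmani et al. (2026). For atomless models, Feinberg and Piunovskiy (2019) showed that nonrandomized policies suffice. That result does not apply to finite state spaces. For one state and one discount factor close to 1, randomization can be removed; see Sorin (1986) and Fudenberg and Maskin (1991). Dasgupta and Ghosh (2019) treat repeated games with unequal factors.

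For one state, two actions and $K$ factors, the performance vectors of nonrandomized policies form a self-affine set. Such sets were studied by Güntürk (2008), Dajani, Jiang and Kempton (2014), and Hare and Sidorov (2015). The last paper, which covers general matrices, shows that this set has an interior point if $h(B)\le(\log2)/K$. It also notes that the set has measure zero if $h(B)>\log 2$. Statements (i) and (ii) concern prescribed targets in controlled chains, and they estimate the randomization needed when the total rate is large.

**Example 1.1.** A machine serves $K$ clients. Client $k$ has its own rewards and its own discount factor $e^{-\lambda_k}$. The clients have agreed on an $\epsilon$-mixed operating plan. If the model is communicating and $\sum_k\lambda_k\le c\epsilon^3$, then a nonrandomized schedule gives every client exactly the agreed expected reward. If $j$ arbitrarily impatient clients join, then $O(j)$ randomizations suffice, whatever the value of $K$.

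**Example 1.2.** Let $B=\{\exp(-A/k^2):k=1,2,\dots\}$. There are infinitely many criteria, so counting them gives no bound. Since $r(B,s)\sim A/s$ as $A\to\infty$, statements (i) and (ii) show that the worst-case order is $\Theta(A)$.

Several ideas in the proofs are borrowed. Rounding with error feedback comes from sigma-delta quantization; see Daubechies and DeVore (2003) and, for power series, Güntürk (2005). The role of the sum of the rates is suggested by the inequality of Newman (1976) for exponential sums. We also use the approachability argument of Blackwell (1956), a count of basic variables as in Ross (1989), and a covering argument of the kind used by Falconer (1988). The main new step is Lemma 4.4, which divides each rounding error between the future and a small fixed set of past epochs.

## 2. The model and overview of the results.

Let $\mathbf X$ be a finite state space, with finite action sets $\mathbf A(y)$, transition probabilities $p(y'\mid y,a)$ and a fixed initial state $x$. Put $Z=\{(y,a):a\in\mathbf A(y)\}$ and $D=|Z|-|\mathbf X|$. Let $u$ be the policy that always chooses an action uniformly at random. Except in Example 7.5, we assume that $D\ge1$ and that the model is *communicating*, that is, the Markov chain defined by $u$ is irreducible.

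For a policy $\pi$ and $\beta\in(0,1)$, define $Q^\pi_\beta\in\mathbb R^Z$ by

$$Q_\beta^\pi(y,a)=\sum_{t\ge0}\beta^t\,\mathbb P_x^\pi(x_t=y,\ a_t=a).$$

Policies $\pi$ and $\sigma$ are $B$-equivalent exactly when $Q_\beta^\pi=Q^\sigma_\beta$ for all $\beta\in B$. We write $\pi^\epsilon$ for the policy that follows $u$ with probability $\epsilon$ and $\pi$ with probability $1-\epsilon$. Every policy, including such a mixture, has the same state-action marginals as some randomized Markov policy (Derman and Strauch 1966).

Below, a Markov policy may be randomized. The *order* of a Markov policy $\sigma$ is

$$\sum_{t\ge0}\sum_{y\in\mathbf X}\bigl(|\{a:\sigma_t(a\mid y)>0\}|-1\bigr).$$

Order zero means that $\sigma$ is nonrandomized.

We identify a sequence $(f_t)_{t\ge0}$ with the formal series $f(z)=\sum f_tz^t$. The norms $\|f\|_1,\|f\|_2,\|f\|_\infty$ are always those of the *coefficient sequence*. Vectors carry the Euclidean norm $|\cdot|$. The letter $C$ denotes constants that may change from line to line. They are absolute in section 4, and depend only on the transition law in sections 5 and 6.

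Sections 3–5 prepare the main result. Section 3 gives free coordinates for differences of state-action marginals. Section 4 contains the interpolation estimates. Section 5 shows that nonrandomized decisions can keep an accumulated error bounded. The main result, Theorem 6.1, gives statement (i). Section 7 proves (ii) and (iii), and section 8 treats constrained optimization.

## 3. Flows.

Let $d$ be the period of the chain defined by $u$, and let $\mathbf X_0\ni x,\mathbf X_1,\dots,\mathbf X_{d-1}$ be its cyclic classes. Every action leads from one class to the next. We call the epochs $dt,\dots,dt+d-1$ *round* $t$. The *flow* of a policy $\pi$ is the sequence of vectors

$$q_t^\pi(y,a)=\mathbb P_x^\pi(x_{dt+j}=y,\ a_{dt+j}=a),\qquad y\in\mathbf X_j .$$

The coordinates of $q_t^\pi$ add up to $d$, and

$$Q^\pi_\beta(y,a)=\beta^j\,q^\pi(\beta^d)(y,a),\qquad y\in \mathbf X_j.\tag{3.1}$$

For $w\in\mathbb R^Z$ put

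$$(Ew)(y)=\sum_aw(y,a),\qquad (Pw)(y)=\sum_{y',a}p(y\mid y',a)\,w(y',a).$$

Let $P_1w$ equal $Pw$ on $\mathbf X_0$ and zero elsewhere, and let $P_0=P-P_1$. Every flow satisfies

$$(E-P_0-zP_1)\,q(z)=\delta_x.\tag{3.2}$$

Conversely, a nonnegative solution of (3.2) is the flow of the Markov policy obtained by normalizing the vectors $q_t(y,\cdot)$. Where such a vector is zero, we let the policy use a single action.

A *null flow* is a real series $e$ with $(E-P_0-zP_1)e=0$. Transitions preserve mass, so the coordinates of each $e_t$ add up to zero. Put

$$(\Pi\mu)(y,a)=\mu(y)/|\mathbf A(y)|,\qquad W=\ker E,\qquad H=I-\Pi E .$$

Then $\dim W=D$, and $H$ is a projection onto $W$.

**Lemma 3.1.** *There are a matrix polynomial $G(z):W\to\mathbb R^Z$ and a real polynomial $\chi$ without zeros in the closed unit disc with the following property. The map $\xi\mapsto G\xi$ is a bijection from $W$-valued series onto null flows, and its inverse is $e\mapsto\chi^{-1}He$.*

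**Proof.** Write $e=\xi+\Pi\mu$ with $\xi=He$. Then $e$ is a null flow if and only if

$$(I-P_0\Pi-zP_1\Pi)\mu=(P_0+zP_1)\xi .$$

Since $P_0\Pi$ is nilpotent, this equation determines $\mu$ uniquely. Thus the null flows are the series $G_0\xi$, where $G_0$ is a rational matrix function and $HG_0\xi=\xi$.

Let $\xi\in W$ be constant and supported on the actions of one state. Such vectors span $W$. Then $\mu$ is the evolution under $u$ of the signed measure $P\xi$. This measure has total mass zero and lies in one cyclic class, so $\mu_t\to0$ geometrically. Hence $G_0$ has no pole in the closed unit disc. Take for $\chi$ the least common denominator of its entries, and put $G=\chi G_0$. ■

Note that $\|\chi^{-1}\|_1<\infty$. The vectors $q^u_t$ converge geometrically to a strictly positive vector $\bar u$ with $(E-P)\bar u=0$. We fix an integer $L\ge\deg G$ and a number $\kappa\in(0,1)$ such that, coordinatewise,

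$$\bar u\ge\kappa,\qquad q_t^u\ge\kappa\quad\text{for } t\ge L.\tag{3.3}$$

## 4. Interpolation at the discount factors.

In this section all series are real and scalar. For a finite set $S\subset(0,1)$ let

$$b_S(z)=\prod_{\beta\in S}\frac{\beta-z}{1-\beta z}.$$

This Blaschke product has modulus 1 on the unit circle.

The first lemma shows that a small perturbation of $1-z$ can vanish at any number of patient factors.

**Lemma 4.1.** *Let $S$ be finite, $0<h\le1/2$ and $h(S)\le h$. There is a series $k$ with $k(0)=0$ and $\|k\|_1\le Ch$ such that $1-z-k(z)$ vanishes on $S$.*

**Proof.** Put $\rho=e^{-h}$ and

$$f(z)=\frac{1-z}{1-\rho z}\cdot\frac{b_S(z)}{b_S(0)},\qquad k=(1-z)(1-f).$$

Only the norm bound needs proof. By Hardy's inequality (Duren 1970, Chapter 3), $\|k\|_1$ is at most $\pi$ times the mean of $|k'|$ over the unit circle. We estimate this mean.

The function $f$ is a product of factors $1-\alpha z/(1-\gamma z)$, where $(\alpha,\gamma)$ is $(1-\rho,\rho)$ or $(\beta^{-1}-\beta,\beta)$ with $\beta\in S$. The sum $A$ of the numbers $\alpha$ is at most $4h$, and $1-\gamma\le h$. Let $|z|=1$ and $\delta=|1-z|$. Then

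$$|1-\gamma z|^2=(1-\gamma)^2+\gamma\delta^2\ge\delta^2/2 .$$

Suppose that $\delta\ge h$. We have

$$\frac{\alpha z}{1-\gamma z}=\frac{\alpha z}{1-z}+O\Bigl(\frac{\alpha h}{\delta^2}\Bigr),\qquad \frac{\alpha}{(1-\gamma z)^2}=\frac{\alpha}{(1-z)^2}+O\Bigl(\frac{\alpha h}{\delta^3}\Bigr).$$

The moduli of the terms $\alpha z/(1-\gamma z)$ add up to at most $6h/\delta\le6$. Expanding the product and its derivative gives

$$1-f=\frac{Az}{1-z}+O\Bigl(\frac{h^2}{\delta^2}\Bigr),\qquad f'=-\frac{A}{(1-z)^2}+O\Bigl(\frac{h^2}{\delta^3}\Bigr).$$

Therefore $k'=-(1-f)-(1-z)f'=A+O(h^2/\delta^2)$.

Suppose that $0<\delta<h$. The function $(1-z)/(1-\rho z)$ is $O(\delta/h)$, and its derivative is $O(1/h)$. The function $b_S/b_S(0)$ is $O(1)$, and its derivative is $O(h/\delta^2)$. Hence $k'=O(1)$.

Each of the two arcs contributes $O(h)$ to the mean of $|k'|$. ■

The next lemma replaces a late term by a series of small norm, when only impatient factors matter.

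**Lemma 4.2.** *Let $S$ be finite, $0<\alpha<1/2$, and $1-\beta\ge2\alpha$ for all $\beta\in S$. For every $j\ge0$ there is a series $f$ that agrees with $z^j$ on $S$ and satisfies $\|f\|_2\le3^{|S|}(1-\alpha)^j$.*

**Proof.** On the circle $|z|=1-\alpha$, the factor of $b_S$ corresponding to $\beta=1-\lambda$ has modulus at least

$$\frac{1-\alpha-\beta}{1-(1-\alpha)\beta}\ge\frac{\lambda-\alpha}{\lambda+\alpha}\ge\frac13 .$$

Let $R$ be the sum of the principal parts of $z^j/b_S$ at the points of $S$, and put $f=b_SR$. Then $f$ is analytic on the closed unit disc and agrees with $z^j$ on $S$.

The function $R$ consists of the negative powers in the Laurent series of $z^j/b_S$ on $|z|=1-\alpha$. By Parseval's identity, its quadratic mean on that circle is at most $3^{|S|}(1-\alpha)^j$. Its quadratic mean on the unit circle is no larger, and equals $\|f\|_2$. ■

The third lemma separates patient factors from impatient ones without assuming a gap between them.

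**Lemma 4.3.** *Let $S$ be finite, $0<\tau\le1/20$, $m\ge1$, and*

$$\sum_{\beta\in S}\min\{1,(1-\beta)/\tau\}\le m .$$

*There is a circle $\Gamma=\{|w-1|=\varrho\}$, with $\tau\le\varrho\le2\tau$ and $\Gamma\cap S=\emptyset$, that has the following property. For every real Laurent polynomial $f$ there is a series $g$ which equals $f$ at the points of $S$ inside $\Gamma$, vanishes at the other points of $S$, and satisfies*

$$\|g\|_2\le e^{Cm}\max_\Gamma|f| .$$

**Proof.** Write $b=b_S$. If $|w-1|=\varrho$ and $\beta=1-\lambda$, then

$$\Bigl|\frac{1-\beta w}{\beta-w}\Bigr|\le\frac{\varrho+\lambda}{|\varrho-\lambda|}.$$

The average of the logarithm of the right side over $\varrho\in[\tau,2\tau]$ is at most $C\min\{1,\lambda/\tau\}$. Indeed, the logarithm is at most $4\lambda/\tau$ for $\lambda\le\tau/2$, and at most $\log3$ for $\lambda\ge4\tau$. In the remaining range its average is bounded, because a logarithmic singularity is integrable. Summing over $S$, we find $\varrho$ with $1/|b|\le e^{Cm}$ on $\Gamma$.

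Put

$$g(z)=\sum_{\beta\in S\text{ inside }\Gamma}\frac{f(\beta)\,b(z)}{b'(\beta)(z-\beta)}=\frac1{2\pi i}\oint_\Gamma f(w)\,\frac{b(z)/b(w)-1}{z-w}\,dw .$$

The first expression shows that $g$ is real and takes the required values. The second follows from the residue theorem, since the singularity at $w=z$ is removable.

The quadratic mean of $1/(z-w)$ over $|z|=1$ is $|1-|w|^2|^{-1/2}$. For $w=1+\varrho e^{i\theta}$ we have $|w|^2-1=\varrho(2\cos\theta+\varrho)$. Hence $\oint_\Gamma|1-|w|^2|^{-1/2}|dw|\le C$, and Minkowski's inequality gives the bound. ■

**Lemma 4.4.** *There is an absolute constant $s_0>0$ for which the following holds. Let $0<s\le s_0$, let $S$ be finite, and let $n$ be an integer with $n\ge r(S,s)$ and $n\ge\log(1/s)$. Then there exist*

- *an integer $N$ with $4n\le N\le Cn^2/s$,*
- *a series $F=1-z-k$ with $k(0)=0$ and $\|k\|_1\le Cs$,*
- *a set $\mathcal I$ of at most $2n$ integers in $[n,N-n)$,*
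- *a subspace $\mathcal V$ of codimension at most $Cn$ in the space of polynomials of degree less than $N$,*

*with the following two properties.*

*(a) For every $t\ge N$ there are a polynomial $\varphi_t$ with exponents in $\mathcal I$ and a series $g_t$ such that*

$$z^tF=\varphi_t+z^{t+1}g_t\ \text{ on } S,\qquad \sum_{t\ge N}\bigl(\|\varphi_t\|_\infty+\|g_t\|_\infty\bigr)\le s .$$

*(b) For every $\psi\in\mathcal V$ there is a series $g$ such that $\psi=z^Ng$ on $S$ and $\|g\|_\infty\le s\|\psi\|_\infty$.*

**Proof.** Put $\tau=s/n$ and $N=\lceil\Lambda n/\tau\rceil$, where $\Lambda\ge1$ is a large absolute constant. The constants $C$ in Steps 1 and 2 do not depend on $\Lambda$. We use the bounds $s\ge e^{-n}$ and $1/\tau\le e^{2n}$ repeatedly.

Since $r(S,s)\le n$,

$$\sum_{\beta\in S}\min\{1,(1-\beta)/\tau\}\le n+s/\tau=2n .$$

Take the circle $\Gamma$ of Lemma 4.3 with $m=2n$. Let $S_1$ be the set of points of $S$ outside $\Gamma$, and let $S_2=\{\beta\in S:1-\beta>10\tau\}$. Then $S_2\subseteq S_1$ and $|S_1|\le2n$. Also,

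$$h(S\setminus S_2)\le s+20n\tau=21s .$$

For small $s_0$, Lemma 4.1 gives a series $F$ of the required form that vanishes on $S\setminus S_2$ and has $\|F\|_1\le3$.

*Step 1. Every series $f$ with $\|f\|_2<\infty$ agrees on $S_1$ with a polynomial of degree less than $N-2n$ and $\ell^2$ norm at most $2\|f\|_2$.*

Apply Lemma 4.2, with the set $S_1$ and $\alpha=\tau/2$, to every term of $f$ of degree at least $N-2n\ge N/2$. On $S_1$, the sum of these terms agrees with a series of norm at most

$$3^{2n}(2/\tau)e^{-\tau N/4}\|f\|_2\le\tfrac12\|f\|_2,$$

provided $\Lambda$ is large. Repeat the operation on this new series, and so on. The polynomial parts add up to the required polynomial.

*Step 2. Proof of (a).* Let $t\ge N$. Apply Lemma 4.2 with the set $S_2$, $\alpha=5\tau$ and $j=t-n$, and call the resulting series $f$. Since $F$ vanishes on $S\setminus S_2$, the series $Ff$ agrees with $z^{t-n}F$ on all of $S$.

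Apply Step 1 to $Ff$ and multiply by $z^n$. We obtain a polynomial with exponents in $[n,N-n)$ that agrees with $z^tF$ on $S_1$. Its $\ell^1$ norm is at most $\sqrt N\,e^{Cn}e^{-5\tau t}$.

Choose a set $\mathcal I$ of $|S_1|$ integers in $[n,N-n)$ that maximizes $|\det(\beta^i)_{\beta\in S_1,\,i\in\mathcal I}|$. The maximum is positive by Vandermonde's formula. By Cramer's rule, each $z^j$ with $n\le j<N-n$ agrees on $S_1$ with a combination of the $z^i$, $i\in\mathcal I$, with coefficients in $[-1,1]$. Since $\sqrt N\le t\le e^{\tau t}/\tau$, we obtain a polynomial $\varphi_t$ with exponents in $\mathcal I$ such that

$$\varphi_t=z^tF\ \text{ on }S_1,\qquad\|\varphi_t\|_1\le e^{Cn}e^{-4\tau t}.$$

If $S_1$ is empty, take $\varphi_t=0$.

For $w\in\Gamma$ and $i\in\mathcal I$ we have $|w^{i-t-1}|\le(1-2\tau)^{-t}\le e^{3\tau t}$. Lemma 4.3, applied to $-\varphi_t(w)w^{-t-1}$, therefore gives a series $g_t$ with $\|g_t\|_2\le e^{Cn}e^{-\tau t}$.

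The identity in (a) holds on $S_1$, because $g_t$ vanishes there. On $S\setminus S_1$ both of its sides vanish. The sum in (a) is at most $e^{Cn}e^{-\Lambda n}$, which is at most $s$ for large $\Lambda$. We now fix $\Lambda$.

*Step 3. Proof of (b).* Let $\mathcal V$ consist of the polynomials of degree less than $N$ that vanish on $S_1$ and have a zero of order at least $m'$ at 1. For $\psi\in\mathcal V$ and $|w-1|\le4\tau$,

$$|\psi(w)w^{-N}|\le Ne^{5\tau N}\|\psi\|_\infty\le e^{Cn}\|\psi\|_\infty .$$

By the Schwarz lemma, this bound improves by the factor $2^{-m'}$ on $\Gamma$. Lemma 4.3, applied to $\psi(w)w^{-N}$, gives $g$ with $\psi=z^Ng$ on $S$ and $\|g\|_2\le2^{-m'}e^{Cn}\|\psi\|_\infty$. Take for $m'$ a sufficiently large absolute multiple of $n$. ■

## 5. Steering by nonrandomized decisions.

Fix $\epsilon\in(0,1)$ and a policy $\pi$. Let $\bar q=(1-\epsilon)q^\pi+\epsilon q^u$ be the flow of $\pi^\epsilon$. For $v\in\mathbb R^Z$, let $v^\circ$ be the orthogonal projection of $v$ onto the subspace

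$$\Bigl\{w:\ (E-P)w=0,\ \sum_{y,a}w(y,a)=0\Bigr\}.$$

**Lemma 5.1.** *There is a constant $C_1>0$, depending only on the transition law, with the following property. For every $v\in\mathbb R^Z$ and $\ell\ge1$ there are nonrandomized Markov decision rules for $\ell$ rounds such that, if they are used in rounds $t,\dots,t+\ell-1$ from any distribution on $\mathbf X_0$, the resulting flow satisfies*

$$\sum_{j=t}^{t+\ell-1}\langle v,q_j-\bar q_j\rangle\le C_1|v|-\epsilon\kappa\ell\,|v^\circ| .$$

**Proof.** Regard $v$ as a one-step cost. Let $\Phi(y)$ be the least expected cost over $d\ell$ epochs from $y\in\mathbf X_0$. Backward induction gives nonrandomized rules that attain $\Phi(y)$ for all $y$. We use these rules.

From $y$ one may follow $u$ until $y'\in\mathbf X_0$ is reached, and then start the optimal policy for $y'$. Hence $\Phi(y)-\Phi(y')$ is at most $2|v|$ times an expected hitting time. It follows that

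$$\sum_j\langle v,q_j\rangle\le\max\Phi\le\min\Phi+C|v| .\tag{5.1}$$

Clearly $\min\Phi\le\sum_j\langle v,q_j^\pi\rangle$. For a second bound, put $w=\bar u-\kappa v^\circ/|v^\circ|$, with $w=\bar u$ if $v^\circ=0$. Then $w\ge0$ by (3.3), $(E-P)w=0$, and $w$ has total mass $d$. Thus $w$ is the flow in every round of a randomized stationary policy with a suitable initial distribution on $\mathbf X_0$. Since $\sum_j|q_j^u-\bar u|<\infty$,

$$\min\Phi\le\ell\langle v,w\rangle\le\sum_j\langle v,q^u_j\rangle+C|v|-\kappa\ell|v^\circ| .$$

Average the two bounds on $\min\Phi$ with weights $1-\epsilon$ and $\epsilon$, and use (5.1). ■

**Lemma 5.2.** *Put $\ell=\lceil4C_1/(\epsilon\kappa)\rceil$. There is $c_1>0$, depending only on the transition law, for which the following holds. Let $N\ge0$, and let $(q_t)_{t\ge N}$ be the flow of a policy from round $N$ on. Let $v$ be a null flow with $v_t=0$ for $-1\le t<N$, and suppose that for $t\ge N$*

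$$v_t=v_{t-1}+q_t-\bar q_t+\Delta_t,\qquad|\Delta_t|\le c_1\epsilon^3\Bigl(1+\max_{j<t}|v_j|\Bigr).\tag{5.2}$$

*Suppose also that, for $t=N,N+\ell,N+2\ell,\dots$, the policy uses in rounds $t,\dots,t+\ell-1$ the rules of Lemma 5.1 for the vector $v_{t-1}$. Then $\|v\|_\infty\le C\epsilon^{-2}$.*

**Proof.** Below we specify a bound $\Theta\le C\epsilon^{-2}$ that does not depend on $c_1$. Choose $c_1$ so that $c_1\epsilon^3(1+\Theta)\le\epsilon\kappa/4$. Suppose that $T$ is the first index with $|v_T|>\Theta$.

For $N\le t\le T$ we have $|\Delta_t|\le\epsilon\kappa/4$, and hence $|v_t-v_{t-1}|\le b:=2d+1$. Since $v$ is a null flow, the coordinates of $v_t$ add up to zero, and

$$(E-P)v_t=P_1(v_{t-1}-v_t).$$

Therefore $|v_t-v_t^\circ|\le C_2$ for all $t\le T$, where $C_2$ depends only on the transition law.

Consider a block of $\ell$ rounds that ends no later than round $T$. Let $w$ be the value of $v$ just before the block, and $w'$ its value at the end. By Lemma 5.1 and the choice of $\ell$,

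$$\langle w,w'-w\rangle\le C_1|w|-\epsilon\kappa\ell(|w|-C_2)+\tfrac14\epsilon\kappa\ell|w|\le-\tfrac12\epsilon\kappa\ell|w|+C_2\ell .$$

Consequently

$$|w'|^2\le|w|^2-\epsilon\kappa\ell|w|+(2C_2+b^2)\ell^2 .$$

Put $\Theta_0=(2C_2+b^2)\ell/(\epsilon\kappa)$. If $|w|\ge\Theta_0$, then $|w'|\le|w|$. Otherwise $|w'|\le\Theta_0+b\ell$. By induction, the norm is at most $\Theta_0+b\ell$ at the end of every such block. Hence $|v_T|\le\Theta_0+2b\ell$. With $\Theta=\Theta_0+2b\ell$ this is a contradiction. ■

## 6. The existence of equivalent policies of small order.

**Theorem 6.1.** *Consider a finite communicating model. There are constants $c\in(0,1)$ and $C$, depending only on the transition law, for which the following holds. Let $\epsilon\in(0,1)$ and $s=c\epsilon^3$. Let $B\subset(0,1)$ satisfy $r(B,s)<\infty$, and put*

$$n=\max\{r(B,s),\lceil\log(1/s)\rceil\}.$$

*For every policy $\pi$ there is a Markov policy $\sigma$, $B$-equivalent to $\pi^\epsilon$, such that*

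*(i) the order of $\sigma$ is at most $Cn$;*

*(ii) $\sigma$ does not randomize at epochs $t\ge Cn^2/s$.*

*If $h(B)\le s$, then $\sigma$ can be chosen nonrandomized.*

**Proof.** Assume first that $B$ is finite, and put $S=\{\beta^d:\beta\in B\}$. By (3.1), we need a flow that agrees with $\bar q$ on $S$. We have $r(S,ds)=r(B,s)$. Take $c$ so small that $ds\le s_0$ and $n\ge L$. Apply Lemma 4.4 to $S$, with $ds$ in place of $s$. We apply its conclusions to $W$-valued series coordinatewise, in a fixed orthonormal basis of $W$. Call the rounds in $\mathcal I+\{0,\dots,L\}$ *reserved*. They lie in $[L,N)$.

*Step 1. The first $N$ rounds.* Consider nonnegative vectors $(q_t)_{t<N}$ that satisfy the flow equations in these rounds. By Lemma 3.1, there is a unique $W$-valued polynomial $\psi$ of degree less than $N$ with

$$q-\bar q=G\psi\pmod{z^N}.$$

It depends affinely on $q$, and $\|\psi\|_\infty\le C$. We impose three further conditions:

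- the coefficients of $\psi$ of degree at least $N-L$ vanish, so that $\deg G\psi<N$;
- each coordinate of $\psi$ belongs to $\mathcal V$;
- $q_t=\bar q_t$ in the reserved rounds.

These amount to $m\le Cn$ linear equations. They define a bounded polyhedron, which contains $(\bar q_t)_{t<N}$. Fix a vertex of it, together with the corresponding $\psi$.

Let $m_1$ be the number of positive coordinates $(t,y,a)$ of the vertex. Let $m_0$ be the number of pairs $(t,y)$ of positive mass. A perturbation supported on the positive coordinates automatically satisfies the flow equation at each pair of zero mass. If $m_1>m_0+m$, some nonzero perturbation of this kind would satisfy all the equations, which is impossible at a vertex. So the vertex uses $m_1-m_0\le m$ additional actions.

By Lemma 4.4(b), there is a $W$-valued series $g$ with

$$\psi=z^Ng\ \text{ on }S,\qquad\|g\|_\infty\le Cs .\tag{6.1}$$

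*Step 2. The later rounds.* Start round $N$ with the state distribution that $\pi^\epsilon$ has at epoch $dN$. For any decision rules used from then on, the series

$$e=\sum_{t\ge N}(q_t-\bar q_t)z^t$$

is a null flow. Define $\omega=\sum_{t\ge N}\omega_tz^t$, with $\omega_t\in W$, by the formal identity

$$\chi^{-1}He=-z^Ng+\sum_{t\ge N}\omega_t\,(z^tF-z^{t+1}g_t).\tag{6.2}$$

Since $F(0)=1$, this determines $\omega_t$ recursively from $e_N,\dots,e_t$. Put $v=G\omega$. Then $v$ is a null flow that vanishes before round $N$, and $v_t$ depends only on the rules used up to round $t$. We may therefore choose the rules block by block, as Lemma 5.2 prescribes. These rules are nonrandomized and Markov, since $v$ is computed from probabilities and does not depend on the observed trajectory.

Multiplying (6.2) by $G$ gives $(1-z)v=e+\Delta$, where

$$\Delta=G\Bigl(k\omega+z^Ng+\sum_{t\ge N}\omega_tz^{t+1}g_t\Bigr).$$

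We have $k(0)=0$ and $\omega=\chi^{-1}Hv$. Hence Lemma 4.4 and (6.1) give

$$|\Delta_t|\le Cs\Bigl(1+\max_{j<t}|\omega_j|\Bigr)\le Cs\Bigl(1+\max_{j<t}|v_j|\Bigr).$$

For small $c$ this is (5.2). By Lemma 5.2, $\|\omega\|_\infty\le C\epsilon^{-2}$.

*Step 3. Correction in the reserved rounds.* Put $\varphi=\sum_{t\ge N}\omega_t\varphi_t$. The null flow $G\varphi$ is supported on the reserved rounds. By Lemma 4.4(a),

$$\|G\varphi\|_\infty\le Cs\epsilon^{-2}<\epsilon\kappa$$

for small $c$. Define

$$q^\sigma=\bar q+G\psi-G\varphi+e .$$

This series satisfies (3.2). It equals the vertex of Step 1 in the unreserved rounds before $N$, and the flow of Step 2 from round $N$ on. In the reserved rounds the vertex equals $\bar q_t$, which is at least $\epsilon\kappa$ by (3.3). So the correction preserves both nonnegativity and the support. Hence $q^\sigma$ is the flow of a Markov policy $\sigma$ of order at most $m$ that does not randomize from epoch $dN\le Cn^2/s$ on.

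By (6.2),

$$q^\sigma-\bar q=G\Bigl(\psi-z^Ng+\sum_{t\ge N}\omega_t\,(z^tF-\varphi_t-z^{t+1}g_t)\Bigr).$$

Since $\omega$ is bounded, all the sums converge absolutely for $|z|<1$. The right side vanishes on $S$ by (6.1) and Lemma 4.4(a). Thus $\sigma$ is $B$-equivalent to $\pi^\epsilon$.

If $h(B)\le s$, apply Lemma 4.1 to all of $S$ to obtain $F$. Take $N=0$ and $\psi=g=\varphi_t=g_t=0$. Step 2 alone then gives a nonrandomized policy with $q^\sigma-\bar q=FG\omega$, and this series vanishes on $S$.

*Step 4. Infinite $B$.* Since $r(B,s)<\infty$, the set $B$ is countable. Exhaust it by increasing finite sets and apply the construction to each of them, with the same $n$. A subsequence of the resulting policies converges at every state and epoch. The bound on the order and the absence of randomization at given epochs pass to the limit. So does $Q_\beta$ for each $\beta\in B$, by dominated convergence. ■

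If $r=r(B,s)\ge1$, then $n\le r\lceil\log(1/s)\rceil$. Together with the last assertion of the theorem, this gives statement (i) of the introduction.

## 7. Lower bounds.

**Theorem 7.1.** *Consider a finite communicating model with $D\ge1$. Let $j\ge0$ be an integer with $r(B,\log2)>j$. For every $\epsilon\in(0,1)$ there is a policy $\pi$ such that no Markov policy of order at most $Dj$ is $B$-equivalent to $\pi^\epsilon$.*

**Proof.** We may replace $B$ by a finite subset that satisfies the same hypothesis. If $h(B)<\infty$, take sufficiently many of the smallest factors. If $h(B)=\infty$, take the union of $j+1$ disjoint finite sets, each of total rate greater than $\log2$. Let $h'>\log2$ be the total rate that remains after the $j$ smallest factors are deleted. Constants in this proof may depend on $B$ and on the model.

Put $\Xi(\pi)=(HQ_\beta^\pi)_{\beta\in B}\in W^B$. The range of $\Xi$ is convex and contains $\Xi(u)=0$. Change $u$ at a single epoch $t$ and a single state $y$ that is reachable at that epoch. This produces the vectors $(\beta^t\xi)_{\beta\in B}$ for all sufficiently small $\xi\in W$ supported at $y$.

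Each state is reachable at infinitely many epochs, and a nonzero exponential sum $\sum_\beta c_\beta\beta^t$ has fewer than $|B|$ real zeros. Hence these vectors span $W^B$. It follows that the points $\Xi(\pi^\epsilon)=(1-\epsilon)\Xi(\pi)$ fill a set of positive volume.

Now fix $T$. Before epoch $T$, a policy of order at most $Dj$ uses one basic action for each state and epoch, and at most $Dj$ additional actions. Since $\prod_y|\mathbf A(y)|\le2^D$, there are at most $2^{DT}(1+|Z|T)^{Dj}$ such patterns. For a given pattern, all marginals before epoch $T$ are affine functions of the marginals of the additional actions. The contribution of these epochs to $\Xi$ therefore lies in a $Dj$-dimensional cube of side $C$. The contribution of the later epochs lies in a box that has $D$ sides of length $C\beta^T$ for each $\beta\in B$.

The volume of the Minkowski sum of the cube and the box is the sum of the absolute determinants formed from $D|B|$ of their edge vectors. Each determinant uses at least $D(|B|-j)$ edges of the box. So this volume is at most $Ce^{-DTh'}$. The image under $\Xi$ of all policies of order at most $Dj$ thus has outer measure at most

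$$C(1+|Z|T)^{Dj}\,(2e^{-h'})^{DT}.$$

This tends to zero as $T\to\infty$, so the image misses some $\Xi(\pi^\epsilon)$. ■

The policies of Feinberg and Shwartz (1995) are eventually stationary, while those of Theorem 6.1 need not be. This difference is unavoidable. For finite $B$, policies of order less than $D|B|$ that are eventually nonrandomized and stationary have countably many patterns. Each pattern gives a subset of a proper affine subspace of $W^B$, so these policies miss almost every target.

The next theorem shows that the exponent 2 in Theorem 6.1(ii) is optimal, since $r(B,s)\le|B|$.

**Theorem 7.2.** *Consider the model with one state and two actions, and let $B_K=\{\exp(-i/K^2):K<i\le2K\}$. There is an absolute constant $c_2>0$ with the following property. For every $\epsilon\in(0,1)$ and all sufficiently large $K$, some $\pi^\epsilon$ is not $B_K$-equivalent to any Markov policy that randomizes only at epochs $t<c_2K^2$.*

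**Proof.** Describe a policy by the series $f$ whose coefficients are the probabilities of the second action. Its performance is $[f]=(f(\beta))_{\beta\in B_K}\in\mathbb R^K$. Put $T=K^2$ and

$$\mathcal Z=\{[g]:\|g\|_\infty\le1\},\qquad\mathcal Z'=\{[z^Tg]:\|g\|_\infty\le1\}.$$

The policies $\pi^\epsilon$ fill a translate of $\frac{1-\epsilon}2\mathcal Z$. Since $h(B_K)>1$, we have $\operatorname{vol}\mathcal Z'\le e^{-K^2}\operatorname{vol}\mathcal Z$.

Apply Lemma 4.3 with $\tau=2/K$ and $m=K$. All of $B_K$ lies inside $\Gamma$, and $|w|^{-T}\le e^{6K}$ on $\Gamma$. So there is an absolute constant $C_3$ such that, for real polynomials $\psi$,

$$\max_\Gamma|\psi|\le e^{-C_3K}\quad\text{implies}\quad[\psi]\in\mathcal Z'.\tag{7.1}$$

We choose absolute constants $\eta\in(0,1)$ and $\Lambda\ge2$ below, and put $c_2=1/(8\Lambda)$. Let $f$ describe a policy that randomizes only before epoch $c_2K^2$. Let $\psi$ consist of the terms of $f$ of degree less than $c_2K^2$. For large $K$ and $|w-1|\le2\Lambda\tau$,

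$$|\psi(w)|\le K^2e^{K/2}\le e^K .$$

By Cauchy's estimates,

$$\psi(w)=\sum_i\alpha_i\Bigl(\frac{w-1}{2\tau}\Bigr)^i,\qquad|\alpha_i|\le e^K\Lambda^{-i}.$$

Round the first $\lceil\eta K\rceil$ coefficients to a grid of mesh $e^{-C_3K}/K$. If $\eta$ is small enough, there are at most $e^{K^2/10}$ possible outcomes for large $K$. Next choose $\Lambda$ so large that the remaining terms contribute at most $e^{-C_3K}$ on $\Gamma$. By (7.1), all the vectors $[\psi]$ lie in at most $e^{K^2/10}$ translates of $2\mathcal Z'$.

The other coefficients of $f$ of degree less than $T$ are 0 or 1, which gives at most $2^T$ choices. The terms of degree at least $T$ contribute a point of $\mathcal Z'$. So the policies in question cover a volume of at most

$$e^{K^2/10}\,2^{K^2}\,3^K\,e^{-K^2}\operatorname{vol}\mathcal Z .$$

For large $K$ this is less than $\bigl(\frac{1-\epsilon}2\bigr)^K\operatorname{vol}\mathcal Z$. ■

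**Theorem 7.3.** *Consider a finite communicating model with $D\ge1$. Let $B\subset(0,1)$, let $\epsilon\in(0,1)$, and let $\pi$ be any policy. Then $\pi^\epsilon$ has a $B$-equivalent Markov policy of finite order if and only if $\sum_{\beta\in B}(1-\beta)<\infty$.*

**Proof.** The condition is equivalent to $h(B)<\infty$, so sufficiency follows from Theorem 6.1.

Suppose that the sum diverges and that $\sigma$ is $B$-equivalent to $\pi^\epsilon$. Fix $(y,a)$, and let $f_t$ be the difference between the probabilities of $(y,a)$ at epoch $t$ under the two policies. Then $f$ vanishes on $B$, and $|f(z)|\le1/(1-|z|)$.

In the disc $|z-\frac12|<\frac12$ we have $|1-z|^2<1-|z|^2$, so $(1-z)^2f(z)$ is bounded there. If $f\ne0$, then its zeros in $(\frac12,1)$ satisfy the Blaschke condition $\sum(1-\beta)<\infty$ (Duren 1970, Chapter 2), and it has finitely many zeros in $[0,\frac12]$. This contradicts divergence. Hence $f=0$.

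Thus $\sigma$ has the same marginals as $\pi^\epsilon$, and it uses every action at every reachable state and epoch. A state with at least two actions is reachable at infinitely many epochs, so the order of $\sigma$ is infinite. ■

The following examples show that Theorem 6.1 needs both of its restrictions.

**Example 7.4.** Take one state, two actions and any $K\ge2$ discount factors. Let the second action have probability $1/2$ at epochs $0,\dots,K-2$ and probability 0 afterwards. Choose a nonzero exponential sum $\phi(t)=\sum_\beta c_\beta\beta^t$ that vanishes at $0,\dots,K-2$. It has no other real zeros, so we may assume that it is positive for $t\ge K-1$.

An equivalent policy with probabilities $f_t$ satisfies $\sum_t\phi(t)f_t=0$. Hence $f_t=0$ for $t\ge K-1$, and Vandermonde's formula gives $f_t=1/2$ for $t<K-1$. So for $\epsilon=0$ the order $K-1$ may be necessary, however small $h(B)$ is.

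**Example 7.5.** Let the initial state have two actions, leading to two different absorbing states. For every nonempty $B$, a policy that is $B$-equivalent to an $\epsilon$-mixed policy must randomize at epoch 0.

## 8. Constrained problems.

Let $V_0$ and $V_m$, $m\in\mathcal M$, be weighted discounted criteria with factors in $B$. Thus each is a finite linear combination of coordinates of the vectors $Q_\beta^\pi$, $\beta\in B$. Consider the problem

$$\text{maximize }V_0(\pi)\quad\text{subject to}\quad V_m(\pi)\ge c_m,\quad m\in\mathcal M.\tag{8.1}$$

The set $\mathcal M$ may be infinite, and equalities may be written as pairs of inequalities. Let $V^*$ be the value of (8.1), and let $\Omega=\sup_\pi V_0(\pi)-\inf_\pi V_0(\pi)$.

**Corollary 8.1.** *Consider a finite communicating model, and let $h(B)<\infty$. Suppose that some $\theta$-mixed policy is feasible for (8.1), and let $0<\epsilon<\theta\le1$. With $C$, $s$ and $n$ as in Theorem 6.1, there is a Markov policy $\sigma$ of order at most $Cn$ that satisfies every constraint exactly and has*

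$$V_0(\sigma)\ge V^*-\frac\epsilon\theta\,\Omega .$$

*If $h(B)\le s$, then $\sigma$ can be chosen nonrandomized.*

**Proof.** The Markov policies form a compact set on which all the criteria are continuous, so an optimal policy exists. Mix it with the feasible $\theta$-mixed policy, giving the latter the weight $\epsilon/\theta$. The mixture is feasible and $\epsilon$-mixed, and it loses at most $\epsilon\Omega/\theta$. Apply Theorem 6.1 to this mixture. ■

If there are finitely many constraints and some policy satisfies all of them strictly, then a feasible $\theta$-mixed policy exists for small $\theta$. When $0<h(B)<c\theta^3$, the choice $\epsilon=(h(B)/c)^{1/3}$ gives a feasible nonrandomized Markov policy whose loss is at most $(h(B)/c)^{1/3}\,\Omega/\theta$, for any number of constraints.
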